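# The Value of Job Size Information for Optimal Server Running Cost in Cloud Computing Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much backlog a cloud cluster needs to keep its server running and job migration cost within $\delta$ of the optimum, and how the answer depends on when job sizes are revealed. We use a continuous-time version of the model of Haritha and Singh. It has a fixed cluster with arbitrary packing constraints, Poisson arrivals at a known generic load, and size densities of order $(1-x)^{\beta-1}$ on $(0,1)$, with $\beta\ge1$. The answer is governed by an integer $k$, the number of jobs that must be able to leave a server together if it is to move among cost optimal configurations. For $k\ge2$, the least backlog is $\Theta(\log(1/\delta))$ if sizes are revealed on arrival, $\Theta(\delta^{-(k-1)/k})$ if they are revealed when service starts, and $\Theta(\delta^{-\kappa/(\kappa+1)})$, with $\kappa=(k-1)(\beta+1)$, if they are revealed on completion. Logarithmic backlog then requires $(1+o(1))\log_2(1/\delta)$ bits of each size, and this many suffice. For $k=1$, logarithmic backlog is attainable without size information. Our algorithms never migrate a job, while our lower bounds allow migration at any fixed positive price.

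## 1 Introduction

An active server draws a large static power however few virtual machines (VMs) it hosts. A cluster therefore saves energy by keeping each server either well packed or off. This is hard to do because the jobs on a server finish at different times. To change the mix of jobs or to switch off, the scheduler must run a partly empty server, migrate the remaining jobs, or arrange for them to finish together. The last option saves cost but builds backlog.

Haritha and Singh [1] studied the joint minimization of running and migration costs. They gave one algorithm that knows job sizes and another that knows only job ages. The two have cost guarantees of the same order, which suggests that size information has little value. We ask whether the *optimal* tradeoffs between backlog and cost also agree. We show that they can differ exponentially, and we determine their orders.

### 1.1 Related Work

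Maguluri et al. [2] gave throughput optimal VM scheduling algorithms for known job sizes. Maguluri and Srikant [3] treated unknown sizes in slotted time by changing configurations at refresh times, when all jobs on a server finish together. Psychas and Ghaderi [4] and Chen et al. [5] designed non-preemptive policies of low complexity. These works concern throughput and delay rather than running cost.

The closest work is [1]. With weights $U$ and $V$, its algorithm for known sizes has backlog $O(U+V)$, running cost gap $O((1+U)/V)$ and migration rate $O(1/U)$. For a total gap $\delta$ this gives backlog $O(\delta^{-2})$. For unknown sizes, [1] proves that the backlog is finite. Wang et al. [6] obtained an $[O(1/V),O(V)]$ tradeoff in a flow model with reconfiguration costs.

Berry and Gallager [7] and Neely [8] found optimal energy and delay tradeoffs for wireless links, including a logarithmic law for piecewise linear costs in [8]. Vineeth and Mukherji [9] proved related lower bounds for a controlled M/M/1 queue. In these models the service rate can be changed freely. We borrow from [7], [8] the idea of steering each queue towards a positive level, and we use exponential drift bounds in the manner of Hajek [10].

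Size information has been studied for other objectives. In adversarial dynamic bin packing, where jobs cannot wait, Azar and Vainstein [11] quantified the benefit of clairvoyance and Mellou et al. [12] that of migration. Mitzenmacher [13] and Liu et al. [14] studied response times under limited size advice.

Our algorithm for known sizes uses Lueker's theorem on random subset sums [15], [16]. Closing a gap with a few random items is a familiar device in random integer programming [17]. The matching lower bound adapts the first moment argument for number partitioning [18].

### 1.2 Our Contribution

We define the exchange number $k$ of a cluster at a given load. Under assumptions (A1) and (A2) below, we prove the following.

1. If $k\ge2$ and sizes are known on arrival, the least backlog is $\Theta(\log(1/\delta))$.
2. If $k\ge2$ and sizes are revealed at the start or the end of service, the least backlog is a power of $1/\delta$. We find both exponents. For identical servers that hold two VMs of one type with uniform sizes, they are $1/2$ and $2/3$.
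3. If $k=1$, backlog $O(\log(1/\delta))$ needs no size information. Thus $k\ge2$ is exactly the condition under which lack of this information forces polynomial backlog.
4. If $k\ge2$, logarithmic backlog is attainable with $\log_2(1/\delta)+O(1)$ bits of each size. This number is optimal up to an additive $O(\log\log(1/\delta))$.

Unlike the algorithms of [1], ours use the traffic statistics.

*Organization of the paper.* Section 2 sets up the model. Sections 3, 4 and 5 treat known, unknown and quantized sizes. Section 6 applies the results to the clusters simulated in [1] and to slotted time, and Section 7 concludes. The proofs are in the appendices.

## 2 System Model

There are $L$ servers and $M$ VM types. Server $l$ has a finite set $\mathcal W^l\subset\mathbb Z_+^M$ of feasible configurations, closed under removing jobs. No server holds more than $N$ jobs. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the system, but not on $\delta$ or the policy. All asymptotic statements are for $\delta\to0$.

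*Job arrival model.* Type-$m$ jobs arrive in independent Poisson streams of rates $\lambda_m>0$, and $\lambda=\sum_m\lambda_m$. Their sizes (service durations) are independent, with density $f_m$, tail $\bar F_m$ and mean $\mu_m$. The load is $\rho_m=\lambda_m\mu_m$. We take the maximum size as the unit of time.

**(A1)** Each $f_m$ is supported on $(0,1)$, where $c(1-x)^{\beta-1}\le f_m(x)\le C(1-x)^{\beta-1}$ for a common $\beta\ge1$.

Uniform sizes have $\beta=1$.

### 2.1 System Capacity

The capacity region is $\Lambda=\sum_l\operatorname{conv}\mathcal W^l$.

**(A2)** The load $\rho\in\Lambda$ is *generic*: it is not a convex combination of $M$ vectors of the form $\sum_lw^l$ with $w^l\in\mathcal W^l$.

This excludes a set of measure zero. By Carathéodory's theorem, a generic load that belongs to $\sum_l\operatorname{conv}\mathcal A^l$, with $\mathcal A^l\subseteq\mathcal W^l$, is an interior point of that set.

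### 2.2 Policies and Costs

The system starts empty. A policy is non-anticipative, may randomize, and takes finitely many actions in bounded time. Let $w^l(t)$ be the right-continuous configuration of server $l$. As in [1], running cost accrues at rate
$$c_0^l\mathbf 1\{w^l\ne0\}+\sum_mc_mw^l_m,\qquad c_0^l>0.$$
Each preemption, that is, each removal of an unfinished job from its server, costs a fixed amount $U>0$. The job may resume on any server.

Let $Q(t)$ be the number of jobs in the system. The *backlog* is
$$\bar Q=\limsup_{H\to\infty}\frac1H\int_0^H\mathbb EQ(t)\,dt,$$
and the average cost is defined in the same way. Let $C_{\rm opt}$ be the least total running cost rate over probability vectors $\pi^l$ on $\mathcal W^l$ with $\sum_{l,w}\pi^l_ww=\rho$. The *excess* of a policy is its average cost, including preemptions, minus $C_{\rm opt}$.

We write $Q^*_{\rm arr}(\delta)$, $Q^*_{\rm start}(\delta)$ and $Q^*_{\rm end}(\delta)$ for the infimum of $\bar Q$ over policies with excess at most $\delta$. The subscript says whether a job's size is revealed on arrival, when it first enters service, or on completion. Clearly $Q^*_{\rm arr}\le Q^*_{\rm start}\le Q^*_{\rm end}$.

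### 2.3 The Exchange Number

By linear programming duality, we can fix $y\in\mathbb R^M$ and numbers $v^l$ such that
$$r^l(w):=c_0^l\mathbf 1\{w\ne0\}-y\cdot w+v^l\ge0,\qquad C_{\rm opt}=\sum_m(c_m+y_m)\rho_m-\sum_lv^l.$$
Call $w$ *tight* at server $l$ if $r^l(w)=0$, and let $\mathcal T^l$ be the set of tight configurations. Complementary slackness gives $\rho\in\sum_l\operatorname{conv}\mathcal T^l$.

We have $y\ge0$, because a type with $y_m<0$ could appear in no tight configuration. A type is *priced* if $y_m>0$. Let $\|w\|$ be the number of priced jobs in $w$. Since $v^l=r^l(0)\ge0$,
$$y\cdot w=c_0^l+v^l>0\qquad\text{for all }w\in\mathcal T^l\setminus\{0\}.\tag{1}$$
In particular, removing unpriced jobs preserves tightness.

For $j\ge1$, let $G^l_j$ be the directed graph on $\mathcal T^l$ with an arc $w\to w'$ whenever $\|(w-w')^+\|\le j$. Its strongly connected components are the *$j$-classes*. The **exchange number** $k$ is the least $j\ge1$ for which there are $j$-classes $\mathcal K^1,\dots,\mathcal K^L$ with
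$$\rho\in\sum_l\operatorname{conv}\mathcal K^l.\tag{2}$$
Thus $1\le k\le N$.

The *slack* in a time interval is the time spent in non-tight configurations, summed over servers. The excess consists of slack and preemptions.

**Lemma 2.1.** *If $\bar Q<\infty$, then $H^{-1}\mathbb E\int_0^H\sum_lw^l(t)\,dt\to\rho$. Moreover, with $P(H)$ the number of preemptions up to time $H$, the excess equals*
$$\limsup_{H\to\infty}\frac1H\,\mathbb E\Big[\int_0^H\sum_lr^l(w^l(t))\,dt+UP(H)\Big].$$

*Proof.* See Appendix A.

### 2.4 Queue Length Control

Fix $k$-classes satisfying (2). Since $\rho$ is an interior point, there are $\epsilon\in(0,\min_m\rho_m/2)$ and, for each $\sigma\in\{\pm1\}^M$, strictly positive probability vectors $\pi^{l,\sigma}$ on $\mathcal K^l$ such that
$$\sum_{l,w}\pi^{l,\sigma}_ww=\rho+\epsilon\sigma.\tag{3}$$

Both our algorithms work in frames of length $T$. At the start of a frame they measure the type-$m$ queue by a number $Y_m$. They set $\sigma_m=+1$ if $Y_m\ge KT$ and $\sigma_m=-1$ otherwise, where $K$ is a large constant. We apply the following lemma to each type, with $i$ indexing frames.

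**Lemma 2.2.** *Let $Y_i,A_i,B_i\ge0$, with $Y_0=0$ and $(Y_i)$ adapted to $(\mathcal F_i)$. Let $\sigma_i=+1$ if $Y_i\ge KT$ and $\sigma_i=-1$ otherwise. Suppose that*
$$Y_i+A_i-B_i\le Y_{i+1}\le(Y_i-B_i)^++A_i+C_0,\tag{4}$$
$$\mathbb E[e^{\theta A_i}|\mathcal F_i],\ \mathbb E[e^{\theta B_i}|\mathcal F_i]\le e^{C_1T},\qquad\mathbb E[e^{\theta\sigma_i(A_i-B_i)}|\mathcal F_i]\le e^{-a_1T},\tag{5}$$
*where $\theta,C_0,C_1,a_1>0$ do not depend on $K$ or $T$. Then, for large $T$ and either sign,*
$$\limsup_i\mathbb Ee^{\pm\theta(Y_i-KT)}\le e^{2C_1T}.$$

*Proof.* See Appendix A.

## 3 Scheduling with Known Job Sizes

When sizes are known, the scheduler can select jobs so that all positions on a server become free at almost the same time. Algorithm 1 has parameters $T$ and $h$, with $1/h$ an integer. A job of size $X$ has *declared size* $h\lceil X/h\rceil$ and receives a reservation of that length.

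Put $n=\lfloor\gamma T\rfloor$ and $\zeta=e^{-an}+4nh$. The constants $\gamma$, $a$ and $K_0$ are fixed in Appendix B.

**Algorithm 1 (known job sizes).** In each frame, serve only jobs that were waiting at its start.

1. Let $Y_m$ be the declared type-$m$ work waiting, and compute $\sigma$.
2. On server $l$, give each $w\in\mathcal K^l$ a phase of length $\pi^{l,\sigma}_wT$. The phase consists of $w_m$ parallel *bins* of type $m$, for each $m$. The jobs in a bin run one after another.
3. Give each bin its own *pool* of $8n$ jobs of its type, taken in order from the arrivals of the previous frame. A pool is *good* if, for some $z\in[0,4n]$, every point of $[z-1,z+1]$ is within $\zeta$ of a subset sum of its declared sizes.
4. Suppose that all pools exist and are good, and that $Y_m\ge K_0T$ for all $m$. Fill each bin with non-pool jobs in order of arrival until its free length $x$ is at most $z+1$. Then add a subset of its pool with total in $[x-2\zeta,x]$.
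5. Otherwise ignore the pools. Fill each bin in order of arrival until the next job does not fit or none is left.

**Theorem 3.1.** *Assume (A1) and (A2).*

*(a) For large $T$ and $h\le c/T$, Algorithm 1 never preempts, has backlog $O(T)$, and has excess $O(h+e^{-cT})$.*

*(b) If $k\ge2$, every policy with excess at most $\delta$ has $\bar Q\ge c\log(1/\delta)$.*

*Hence $Q^*_{\rm arr}(\delta)=\Theta(\log(1/\delta))$ when $k\ge2$.*

*Proof.* See Appendices B and C. The last statement follows on taking $T=C\log(1/\delta)$ and $h$ a small multiple of $\delta$.

## 4 Scheduling with Unknown Job Sizes

If the sizes of waiting jobs are hidden, the scheduler can still wait for a moment at which several running jobs are about to finish. Put
$$\kappa=\begin{cases}k-1&\text{if sizes are revealed at the start of service,}\\(k-1)(\beta+1)&\text{if sizes are revealed on completion.}\end{cases}$$
A running job is *$\eta$-ready* if its remaining size is at most $\eta$ in the first model, or if its age is at least $1-\eta$ in the second. Readiness is observable, and an $\eta$-ready job ends within time $\eta$.

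A server with *nominal configuration* $w$ keeps $w_m$ *lanes* of type $m$ open. An open lane starts a new job whenever its current job ends. If no job of its type is waiting, it runs a dummy job, meaning that it idles for an independent time with density $f_m$. A lane can be closed only when its job ends.

**Switching rule** for an arc $w\to w'$ of $G_k^l$, with parameter $n\ge2$.

1. Close the unpriced lanes as their jobs end.
2. Mark $(w_m-w'_m)^+$ lanes of each priced type $m$. Let $j\le k$ be their number. If $j\le1$, go to Step 4.
3. Run trials $r=n,n-1,\dots,2$, each of length 4, until one succeeds. Put $\eta_r=\min\{1,(A/r)^{1/\kappa}\}$, where $A$ is a large constant. Consider the first completion in the first marked lane during the last time unit of trial $r$. The trial succeeds at that moment if the jobs in all other marked lanes are $\eta_r$-ready.
4. Close the marked lanes as their jobs end, beginning with the successful completion if $j\ge2$. As soon as all are closed, open the missing lanes of $w'$.

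**Algorithm 2 (unknown job sizes).** Fix a closed walk in $G^l_k$ through all of $\mathcal K^l$, and a small constant $\gamma$. In each frame:

1. Let $Y_m$ be the number of waiting type-$m$ jobs, and compute $\sigma$.
2. Let each server traverse its walk once. Allot time $\gamma T$ to each arc and apply the switching rule with $n=\lfloor\gamma T/4\rfloor$. If a switch ends early, hold the new configuration for the rest of its allotment.
3. Spend the remainder of the frame at the configurations $w\in\mathcal K^l$, in proportions $\pi_w^{l,\sigma}$.

**Theorem 4.1.** *Assume (A1) and (A2). If $k\ge2$, then*
$$Q^*_{\rm start}(\delta)=\Theta\big(\delta^{-\frac{k-1}{k}}\big),\qquad Q^*_{\rm end}(\delta)=\Theta\Big(\delta^{-\frac{(k-1)(\beta+1)}{(k-1)(\beta+1)+1}}\Big).$$
*If $k=1$, both are $O(\log(1/\delta))$. Algorithm 2 attains these upper bounds without preemption.*

**Remark 4.1.** The exponents have a simple explanation. The wait for $k-1$ lanes to be $\eta$-ready together has order $T=\eta^{-\kappa}$. A switch then wastes $\eta$, so $\delta$ has order $\eta/T$. The harder part is to show that nothing is gained by idling, by migrating, or by starting jobs together in the hope that they end together.

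*Proof.* See Appendices D and E.

## 5 Scheduling with Quantized Job Sizes

In a *$b$-bit scheme*, an arriving type-$m$ job of size $X$ shows a label $g_m(X)$ that takes at most $2^b$ values. The designer may choose any measurable maps $g_m$, depending on $\delta$.

**Theorem 5.1.** *Assume (A1), (A2) and $k\ge2$. Under any $b$-bit scheme, a policy with excess at most $\delta$ has*
$$\bar Q\ge c\,(2^b\delta)^{-1/2},$$
*even if exact sizes are revealed at the start of service. Conversely, a scheme with $b=\log_2(1/\delta)+O(1)$ admits excess at most $\delta$ and backlog $O(\log(1/\delta))$.*

**Remark 5.1.** Logarithmic backlog therefore requires $b\ge\log_2(1/\delta)-2\log_2\log(1/\delta)-O(1)$.

*Proof.* See Appendix F.

## 6 Examples and Slotted Time

Suppose that every nonzero tight configuration has at least $j$ priced jobs. For $i<j$, each $i$-class is then either $\{0\}$ or contained in the hyperplane (1). A sum of convex hulls of such classes has empty interior, so $k\ge j$. In particular, identical servers that hold $N$ VMs of a single type have $k=N$.

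The first cluster simulated in [1] has maximal configurations $(0,0,2)$, $(0,1,1)$ and $(1,1,0)$. At generic loads in the cone they span, $y=c_0(\frac12,\frac12,\frac12)$ and $k=2$.

The second cluster has maximal configurations $(0,1)$ and $(3,0)$, so $y=c_0(\frac13,1)$. Its 2-classes are $\{0,(0,1)\}$ and $\{(3,0)\}$, and hence $k=3$.

For uniform sizes we obtain the following orders.

| Cluster | $Q^*_{\rm arr}$ | $Q^*_{\rm start}$ | $Q^*_{\rm end}$ |
|---|---|---|---|
| First cluster of [1] | $\log(1/\delta)$ | $\delta^{-1/2}$ | $\delta^{-2/3}$ |
| Second cluster of [1] | $\log(1/\delta)$ | $\delta^{-2/3}$ | $\delta^{-4/5}$ |
| One type, $N\ge2$ per server | $\log(1/\delta)$ | $\delta^{-(N-1)/N}$ | $\delta^{-(2N-2)/(2N-1)}$ |

The model of [1] is slotted. Take slots of small length $h$, release the Poisson arrivals at slot boundaries, and round sizes up to whole slots. The load, and hence $C_{\rm opt}$, changes by $O(h)$. A slotted policy can be run in continuous time at no greater cost and with at most $\lambda h$ more backlog. The lower bounds of Theorems 3.1 and 4.1 therefore hold in slotted time with $\delta+Ch$ in place of $\delta$.

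Algorithm 1, with its phases rounded to whole slots, is itself a slotted policy. So the separation persists for $\delta\ge Ch$, with constants independent of $h$. We make no claim for $\delta\ll h$, where exact ties between completions matter.

## 7 Conclusion

Under (A1) and (A2), the exchange number determines what job size information is worth. If $k\ge2$, learning sizes on arrival reduces the necessary backlog from a power of $1/\delta$ to a logarithm, whereas learning them at the start of service only lowers the exponent. Migration at a fixed price improves none of these orders. We have not treated non-generic loads, unbounded sizes or unknown arrival rates.

## Appendix A: Proofs of Lemmas 2.1 and 2.2

*Lemma 2.1.* For $t\le H$ we have $\mathbb EQ(t)\ge\mathbb EQ(H)-\lambda(H-t)$. Also $\mathbb EQ(H)\le\lambda H$. Hence
$$\int_0^H\mathbb EQ(t)\,dt\ge\frac{(\mathbb EQ(H))^2}{2\lambda},$$
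and so $\mathbb EQ(H)=O(\sqrt H)$. The unfinished work is at most $Q(H)$, so the expected work served by time $H$ is $\rho H-o(H)$. This proves the first claim.

The running cost rate of server $l$ equals $r^l(w)+\sum_m(c_m+y_m)w_m-v^l$. Summing over $l$ and averaging over time gives the second claim. ∎

*Lemma 2.2.* First let $Z_i=e^{\theta(KT-Y_i)}$. If $\sigma_i=-1$, then $Z_{i+1}\le Z_ie^{\theta(B_i-A_i)}$. Otherwise $Z_{i+1}\le e^{\theta B_i}$.

Next let $Z_i=e^{\theta(Y_i-KT)}$. If $\sigma_i=+1$, then $Z_{i+1}\le e^{\theta C_0}(Z_ie^{\theta(A_i-B_i)}+e^{\theta A_i})$. Otherwise $Z_{i+1}\le e^{\theta(A_i+C_0)}$.

For either choice of $Z_i$, (5) gives
$$\mathbb EZ_{i+1}\le e^{\theta C_0}\big(e^{-a_1T}\mathbb EZ_i+e^{C_1T}\big).$$
Iterating proves the claim for large $T$. ∎

## Appendix B: Proof of Theorem 3.1(a)

We use Lueker's theorem in the form of [16, Theorem 1].

*Fact.* There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1/3)$ and $n\ge C\log(1/\varepsilon)$, and take $n$ independent uniform variables on $[-1,1]$. With probability at least $1-\varepsilon$, every point of $[-1,1]$ is within $\varepsilon$ of one of their subset sums.

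**Lemma B.1.** *There is $a>0$ such that, for large $n$, a pool of $8n$ independent sizes with density $f_m$ is good with probability at least $1-e^{-an}$.*

*Proof.* Form $4n$ pairs $(X_i,X'_i)$ and put $z=\sum_iX_i$. Since $f_m\ge c$ on $(0,\frac12)$, the density of $X_i'-X_i$ is bounded below on $[-\frac14,\frac14]$. Its law is therefore a mixture in which the uniform law on this interval has a fixed weight $p>0$.

Split the pairs into four groups of $n$. Except with probability $e^{-cn}$, each group has at least $pn/2$ differences drawn from the uniform component. By the Fact, and with a further exponentially small exception, the subset sums of the differences in each group approximate every point of $[-\frac14,\frac14]$ within $e^{-cn}$.

Given $x\in[z-1,z+1]$, approximate $(x-z)/4$ in each group. Take $X_i'$ from the selected pairs and $X_i$ from the others. These $4n$ sizes sum to within $4e^{-cn}$ of $x$. Passing to declared sizes adds at most $4nh$. ∎

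*The algorithm is well defined.* The number of bins in a frame is constant, and each has length at least $cT$. By (3), the type-$m$ bins have total length $B=(\rho_m+\epsilon\sigma_m)T\ge\rho_mT/2$.

Choose $\gamma$ so small that each bin is longer than $4n+2$ and the type-$m$ pools contain at most $\rho_mT/4$ jobs. Put $K_0=2\max_m\rho_m$, so that Step 4 never runs out of non-pool jobs. The restrictions on $T$ and $h$ give $\zeta\le\frac12$.

Declared sizes are at most 1, so Step 4 reaches a free length $x\in(z,z+1]$. Approximating $x-\zeta$ by a subset sum gives the required subset.

*Drift.* Fix a type, and let $A_i$ be the declared work arriving in frame $i$. The frame serves declared work at most $B$ and at least $\min\{Y_i,B-C\}$. This gives (4).

The variable $A_i$ is compound Poisson with jumps at most 1, and $|\mathbb EA_i-\rho_mT|\le\lambda hT$. For $\theta\le1$ we therefore have
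$$\mathbb E[e^{\theta\sigma_i(A_i-B)}|\mathcal F_i]\le e^{T(-\theta\epsilon+\theta\lambda h+\lambda\theta^2)}.$$
So (5) holds for a small fixed $\theta$. For a large fixed $K$, Lemma 2.2 gives
$$\limsup_i\mathbb P(Y_i<K_0T)\le e^{-T},\qquad\limsup_i\mathbb EY_i^2=O(T^2).\tag{6}$$

*Excess.* The previous frame supplies enough pool jobs except with probability $e^{-cT}$. These jobs are still waiting, and they are selected without regard to size. By Lemma B.1 and (6), Step 5 is used with limiting probability at most $e^{-cT}$.

Under Step 4, the slack in a frame is at most $C\zeta$, plus $h$ for each job served. Under Step 5 it is at most $LT$. The slack per unit time is therefore $O(h+e^{-cT})$. By Lemma 2.1 this bounds the excess, once the backlog is shown to be finite.

*Backlog.* Consider a job that arrives in frame $i-1$. From frame $i+1$ on, every pool job is younger than it. Each such frame that does not serve it must serve at least $B-\rho_mT/4-C\ge cT$ of older declared work of its type. Its time in the system is thus at most $3T+CY_i$.

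By (6) and the Cauchy–Schwarz inequality, the arrivals of one frame spend expected total time $O(T^2)$ in the system, for large $i$. Hence $\bar Q=O(T)$. ∎

## Appendix C: Proof of Theorem 3.1(b)

We first set up notation for all the lower bounds. Fix a policy with excess at most $\delta$ and $\bar Q<\infty$. Lemma 2.1 gives $\bar Q\ge\sum_m\rho_m$. For events $E_t$, put
$$\bar{\mathbb P}(E_t)=\limsup_{H\to\infty}\frac1H\int_0^H\mathbb P(E_t)\,dt.$$
This quantity is subadditive and unchanged by time shifts. For an interval of length $T$ in a fixed position relative to $t$, Lemma 2.1 and Markov's inequality give
$$\bar{\mathbb P}(\text{slack}\ge\eta)\le\frac{C\delta T}{\eta},\qquad\bar{\mathbb P}(\text{a preemption or resumption})\le C\delta T.\tag{7}$$
The second bound uses that each resumption has its own earlier preemption. Also $\bar{\mathbb P}(Q(t)\ge x)\le\bar Q/x$.

Fix a server. An open interval between consecutive changes of its job set is *steady* if the configuration there is tight. A *gap* is a connected component of the remaining times, and may be a single point. All but finitely many times in a bounded gap are non-tight.

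The proof shows that shutting a server down cheaply forces a near coincidence between two sums of job sizes.

*Step 1: servers are often shared.* The tight configurations of a server with $\|w\|\le1$ lie in one 1-class. As $k\ge2$, the set
$$\sum_l\operatorname{conv}\{w\in\mathcal T^l:\|w\|\le1\}$$
is empty or at positive distance from $\rho$. By Lemma 2.1, there is therefore a constant $p>0$ such that, for small $\delta$, the following event has $\bar{\mathbb P}$ at least $3p$: some server is steady at $t$ and holds at least two priced jobs.

Put $T=A\bar Q$ and $n=\lceil A^2\bar Q\rceil$, with $A$ a large constant. Call a job *new* if it arrives in $(t-T,t]$.

Up to time $H$, at most $T^{-1}\int_0^HQ(s)\,ds$ jobs spend time $T$ or more in the system, and each is served for less than one time unit. So the event that some job in service at $t$ is not new has $\bar{\mathbb P}\le1/A$. The event that $Q(t-T)$ plus the number of new jobs exceeds $n$ has $\bar{\mathbb P}\le(1+\lambda A)/A^2$. Choose $A$ so that these two bounds add up to at most $p$.

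*Step 2: coincidences are rare.* Let $x_1,x_2,\dots$ list the remaining sizes at time $t-T$ and the sizes of the new jobs. A *relation* is an inequality
$$\Big|\sum_ie_ix_i\Big|\le N\eta,\qquad e_i\in\{-1,0,1\},$$
with $e_i\ne0$ for some new job. New sizes have bounded densities and are independent of the other entries. Given that the list has at most $n$ entries, a relation therefore exists with probability at most $C3^n\eta$. Take $\eta=c3^{-n}<1$, so that this is at most $p$.

Let $E_t$ be the event that all of the following hold:

- Some server $l$ is steady at $t$ and holds two new priced jobs $J$ and $J'$.
- The list has at most $n$ entries and admits no relation.
- No job arrives in $(t,t+n+1]$.

Future arrivals are independent of the past, so $\bar{\mathbb P}(E_t)\ge pe^{-\lambda(n+1)}$.

*Step 3: $E_t$ forces a loss.* Suppose that $E_t$ holds, and that $[t-T,t+n+1]$ contains no preemption and has slack less than $\eta$. We derive a contradiction.

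At most $n$ units of work remain at time $t$. Server $l$ is therefore empty for at least one time unit in $(t,t+n+1]$, and so is empty at some steady time there. Let $t_+$ be the beginning of its first empty steady interval after $t$. Let $t_-$ be the end of its last empty steady interval before $t$, or $t-T$ if that is later or no such interval exists. At steady times in $(t_-,t_+)$ the server is nonempty. Let $\tau$ be the total length of these times.

Starting from $J$ at time $t$, move forwards through these steady times, following one priced job. If that job ends in a gap, then by (1) some priced job that entered during the gap is present after it. Follow that job next. Move backwards from $t$ in the same way.

This produces a set of jobs that contains $J$ and has exactly one member in service at each steady time in $(t_-,t_+)$. There are no preemptions, so its members receive all their service after $t-T$ within $[t_-,t_+]$. Their entries $x_i$ thus sum to a number in $[\tau,\tau+N\eta]$.

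The set built from $J'$ has the same property. It omits $J$, because $J$ and $J'$ are both in service at $t$. Subtracting the two sums gives a relation, which contradicts $E_t$.

It now follows from (7) that
$$pe^{-\lambda(n+1)}\le C\delta\,(T+n+1)\,3^n.$$
Since $T$ and $n$ are $O(\bar Q)$, we get $\bar Q\ge c\log(1/\delta)$. ∎

## Appendix D: Proof of the Upper Bounds in Theorem 4.1

**Lemma D.1.** *From any state, the switching rule ends within time $4n$. The expected time for which the nominal configuration is non-tight is at most $Cn^{-1/\kappa}$ if $k\ge2$, and is zero if $k=1$.*

*Proof.* Step 1 takes time at most 1 and preserves tightness. If $j\le1$, Step 4 passes directly to $w'$. So let $j\ge2$.

Consider one trial and measure time from its start. Condition on the past and on the remaining sizes of the running jobs. Condition also on the time $\tau\in(3,4)$ at which the first marked lane is inspected. The other marked lanes are then independent delayed renewal processes.

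Take one of them, of type $m$ and with initial remaining size $z\le1$. The convolution $f_m^{*5}$ is continuous and positive on $(0,5)$, so it is bounded below on $[1,4]$. Hence the age $s\in(0,1)$ of the job running at $\tau$ has density at least
$$f_m^{*5}(\tau-s-z)\bar F_m(s)\ge c\bar F_m(s).$$
For $\eta\le1$ this gives
$$\mathbb P(\text{age}\ge1-\eta)\ge c\int_{1-\eta}^1\bar F_m(s)\,ds\ge c\eta^{\beta+1},$$
$$\mathbb P(\text{remaining size}\le\eta)\ge c\int_0^1\big(\bar F_m(s)-\bar F_m(s+\eta)\big)\,ds\ge c\eta.$$

Trial $r$ thus succeeds with conditional probability at least $c\eta_r^\kappa$, and with probability one if $\eta_r=1$. For large $A$, the success probability is at least $2/r$. In particular trial 2 succeeds if it is reached, and the rule takes time at most $1+4(n-1)+1\le4n$.

The index $R$ of the successful trial satisfies
$$\mathbb P(R\le r)\le\prod_{i=r+1}^n\Big(1-\frac2i\Big)\le\frac{r^2}{n^2}.$$
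The non-tight time is at most $\eta_R$. Since $1/\kappa\le1$, summation by parts gives
$$\mathbb E\eta_R\le Cn^{-1/\kappa}+C\sum_{r<n}r^{-1-1/\kappa}\frac{r^2}{n^2}\le Cn^{-1/\kappa}.\qquad∎$$

Now fix a type $m$ and a frame $i$. Let $A_i$ be the number of arrivals and $B_i$ the number of starts, real or dummy. The number of real starts lies between $\min\{Y_i,B_i\}$ and $B_i$. Thus (4) holds, and at most $(B_i-Y_i)^+$ dummies start.

The sizes $\xi_1,\xi_2,\dots$ of the successive starts can be drawn from an i.i.d. sequence that is independent of the arrivals and of the past. For small $\gamma$, (3) shows that the total open time of type-$m$ lanes is within $\epsilon T/4$ of $(\rho_m+\epsilon\sigma_m)T$. This total differs from $\xi_1+\dots+\xi_{B_i}$ by at most $LN$. Put $\mathcal R(x)=\max\{j:\xi_1+\dots+\xi_j\le x\}$. For large $T$,
$$\mathcal R\big((\rho_m+\epsilon\sigma_m-\epsilon/2)T\big)\le B_i\le\mathcal R\big((\rho_m+\epsilon\sigma_m+\epsilon/2)T\big).$$

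For small $|\theta|$, choose $s=\theta/\mu_m+O(\theta^2)$ such that $\mathbb Ee^{-s\xi_1}=e^{-\theta}$. Stopping the martingale $e^{\theta j-s(\xi_1+\dots+\xi_j)}$ at $\mathcal R(x)+1$ gives
$$\mathbb Ee^{\theta\mathcal R(x)}\le Ce^{sx}.$$
The variable $A_i$ is Poisson with mean $\rho_mT/\mu_m$ and is independent of $\mathcal R$. Hence (5) holds for a small fixed $\theta>0$.

Lemma 2.2 gives $\limsup_i\mathbb EY_i=O(T)$, so $\bar Q=O(T)$. For a large fixed $K$ it also gives
$$\limsup_i\mathbb E(B_i-Y_i)^+\le\theta^{-1}\limsup_i\mathbb Ee^{\theta(B_i-Y_i)}\le\theta^{-1}e^{(3C_1-\theta K)T}\le e^{-T}.$$

The actual and nominal configurations differ only while a dummy runs. By Lemmas 2.1 and D.1, the excess is $O(T^{-1-1/\kappa})$ if $k\ge2$, and $O(e^{-T})$ if $k=1$. Take $T=C\delta^{-\kappa/(\kappa+1)}$ in the first case and $T=C\log(1/\delta)$ in the second. ∎

## Appendix E: Proof of the Lower Bounds in Theorem 4.1

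We keep the notation from the start of Appendix C, and assume $k\ge2$. A gap is a *$j$-exchange* if at least $j$ priced jobs that were on the server just before the gap leave during it. Put
$$\phi_j=\bar{\mathbb P}\big(\text{a $j$-exchange begins on some server in }[t,t+1]\big).$$
We show that a small backlog needs frequent $k$-exchanges, while a small excess allows only rare ones.

### E.1 Exchanges Are Necessary

**Lemma E.1.** *For small $\delta$ and under any size information, $\phi_k\ge c/\bar Q$.*

*Proof.* By the minimality of $k$, there is $d>0$ such that $\rho$ has $\ell_1$ distance at least $d$ from $\sum_l\operatorname{conv}\mathcal A^l$, for every choice of $(k-1)$-classes $\mathcal A^l$. Let $D=1+\sum_l|\mathcal T^l|$ and $T=A\bar Q$. Split $[t,t+DT]$ into $D$ intervals of length $T$.

Suppose that no $k$-exchange begins in $[t,t+DT]$. The successive tight configurations of server $l$ then form a walk in $G^l_{k-1}$. Such a walk never returns to a class that it has left. So in one of the $D$ intervals, say $[s,s+T]$, the tight configurations of each server lie in a single class.

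The vector of work served in this interval is within $C\cdot\text{slack}$ of $T\sum_l\operatorname{conv}\mathcal A^l$, for some classes $\mathcal A^l$. With $W$ the vector of work arriving in the interval, it follows that
$$dT\le|W-\rho T|_1+Q(s)+Q(s+T)+C\cdot\text{slack}.$$
One of the four terms is thus at least $dT/4$. By Chebyshev's inequality, Markov's inequality and (7), the event that this happens in any of the $D$ intervals has
$$\bar{\mathbb P}\le C\Big(\frac1T+\frac{\bar Q}T+\delta\Big)\le\frac12$$
for large $A$ and small $\delta$. Therefore $\frac12\le\lceil DT\rceil\phi_k$. ∎

### E.2 A Counting Lemma

In both models of Theorem 4.1, we may draw each size at the moment the job first enters service. Simultaneous starts are taken in a fixed order. The *full past* of a job consists of the history up to its start and the sizes of all jobs started earlier. Given its full past, a type-$m$ job has size density $f_m$. The *end* of a running job is the time at which it will complete if it is not preempted.

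**Lemma E.2.** *Fix a server and a stopping time $\tau$. List the jobs that first enter service on this server in $(\tau,\tau+4]$, stopping the list at the first preemption after $\tau$. Consider $n$ properties, each determined by a job's size and full past. Suppose that a listed job has the $i$th property with probability at most $p_i$, given its full past. Then the probability that $n$ distinct listed jobs have the respective properties is at most $C_np_1\cdots p_n$. The bound holds conditionally on the history at $\tau$ and the sizes of all jobs started by then.*

*Proof.* Listed jobs of size at least $\frac12$ that start in the same half-open interval of length $\frac12$ overlap in time. So the list contains at most $8N$ such jobs. Each listed job has size at least $\frac12$ with conditional probability at least $c$.

At any stage, the conditional expected number of further entries is therefore at most $8N/c$. The conditional expected number of further entries with property $i$ is at most $Cp_i$.

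Fix an order of the properties, and count the tuples that have them in that order, summing over the last job first. The expected count is at most $\prod_i(Cp_i)$. Summing over the $n!$ orders proves the lemma. ∎

By (A1), a job ends in a given interval of length $\eta$ with conditional probability at most $C\eta$. Its size exceeds $1-\eta$ with conditional probability at most $C\eta^\beta$.

### E.3 Sizes Revealed at the Start of Service

Let $0<\eta<\frac1{20}$. Call $t$ *clean* if $[t-3,t+3]$ contains no preemption or resumption and has slack less than $\eta$. By (7), $\bar{\mathbb P}(t\text{ is not clean})\le C\delta/\eta$.

Suppose that $t$ is clean and a $j$-exchange begins at $u\in[t,t+1]$. Then $j$ jobs complete on one server in $[u,u+\eta]$. All of them are listed in Lemma E.2 with $\tau=t-3$.

Choose a grid point $g\in\{t,t+\eta,t+2\eta,\dots\}$ with $u\in[g,g+\eta]$. The $j$ jobs end in $[g,g+2\eta]$, which for fixed $g$ has probability at most $C\eta^j$. There are $O(1/\eta)$ grid points. Hence, in both models,
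$$\phi_j\le C\big(\delta/\eta+\eta^{j-1}\big).$$
Taking $\eta=\delta^{1/j}$ gives
$$\phi_j\le C\delta^{(j-1)/j}.\tag{8}$$
With $j=k$, Lemma E.1 now proves the lower bound on $Q^*_{\rm start}$.

Letting $\eta\to0$ in the same count shows that two jobs almost surely do not complete simultaneously on a server in $[t,t+1]$, unless a preemption or resumption occurs in $[t-3,t+3]$.

### E.4 Sizes Revealed on Completion

Now $\kappa=(k-1)(\beta+1)$. Put $\eta=\delta^{1/(\kappa+1)}$, so that $\delta/\eta=\eta^\kappa$. By Lemma E.1, it suffices to prove that $\phi_k\le C\eta^\kappa$.

Call a job *long* if its size exceeds $1-\eta$. A running job of age $s\le1-\eta$ completes at rate $f_m(s)/\bar F_m(s)\le C/\eta$. Consider completions of jobs that are not long, on a server that is non-tight just before the completion. Their expected number in any interval is at most $C/\eta$ times the expected slack there.

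We strengthen the definition of clean by forbidding such completions in $[t,t+2]$. We still have $\bar{\mathbb P}(t\text{ is not clean})\le C\eta^\kappa$.

Suppose that $t$ is clean and a $k$-exchange begins on server $l$ at $u\in[t,t+1]$. Take $k$ priced jobs that are present just before $u$ and leave during the gap. At most one completes at $u$. The others complete while the server is non-tight, and so are long. Thus
$$\text{these $k$ jobs end in }[u,u+\eta],\text{ and at least $k-1$ of them are long.}\tag{9}$$

**The case $k=2$.** Let $J$ be the job that started first, and $J'$ the other.

Suppose that $J$ is long. The job $J'$ ends within $\eta$ of the end of a job that is on the server when $J'$ starts, and this property has conditional probability at most $C\eta$. By Lemma E.2, this case has probability at most $C\eta^{\beta+1}$.

Suppose instead that $J'$ is long. Then $J$ has size greater than $1-2\eta$. This case has probability at most $C\eta^{2\beta}\le C\eta^{\beta+1}$.

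Since $\kappa=\beta+1$, we get $\phi_2\le C\eta^\kappa$.

**The case $k\ge3$.** The $k-1$ long jobs in (9) start in $(u-1,u-1+2\eta)$. As the slack is less than $\eta$, there are steady times
$$s_-\in(u-1-\eta,\,u-1),\qquad s_+\in(u-1+2\eta,\,u-1+3\eta).$$
These long jobs are absent at $s_-$ and present at $s_+$. Either other jobs made room for them, or the number of priced jobs grew.

*Case A: $\|w^l(s_+)\|\le\|w^l(s_-)\|$.* At least $k-1$ jobs present at $s_-$ complete by $s_+$. With $g$ the grid point for $u$, there are then $2k-1$ distinct listed jobs such that:

- $k-1$ of them end in $[g-1-\eta,\,g-1+4\eta]$;
- $k-1$ of them are long;
- one of them ends in $[g,g+2\eta]$.

By Lemma E.2 and a union bound over $g$, Case A has probability at most
$$C\eta^{-1}\cdot\eta^{k-1}\cdot\eta^{\beta(k-1)}\cdot\eta=C\eta^\kappa.$$

*Case B: $\|w^l(s_+)\|>\|w^l(s_-)\|$.* Put $\Phi(w)=\max\{\|w\|,1\}$. Call a gap a *rise* or a *fall* if $\Phi$ increases or decreases across it. We date a rise by its right endpoint, at which it is observed. Since $\|w^l(s_+)\|\ge k-1\ge2$, a rise occurs between $s_-$ and $s_+$.

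We first show that rises are rare. Every fall is a 2-exchange. Otherwise the priced jobs after it would be those before it with exactly one removed, and at least one would remain. This contradicts (1).

As $1\le\Phi\le N$, a fall lies between the first and the last of any $N$ rises. Partition time into unit intervals, and split those that contain a rise into consecutive groups of $N$. The time span of each group contains the beginning of a fall, and these spans are disjoint. Averaging over the offset of the partition and using (8), we obtain
$$\bar{\mathbb P}(\text{a rise in }[t-2,t+1])\le C\phi_2\le C\delta^{1/2}.\tag{10}$$

Let $\tau$ be the first rise on server $l$ in $[t-2,t+1]$. It is a stopping time. In Case B we have $\tau\le s_+<u-1+3\eta$. So each of the $k-1$ long jobs either has age at most $3\eta$ at time $\tau$, or is listed in Lemma E.2 for $\tau$.

Given the observed history at $\tau$, the sizes of the running jobs are independent, each conditioned only on exceeding its age. A job of age at most $3\eta$ is therefore long with probability at most $C\eta^\beta$. At most $N$ jobs are running on the server, and Lemma E.2 handles the later ones. Given a rise, Case B thus has probability at most $C\eta^{\beta(k-1)}$.

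Finally, $\kappa\ge2(k-1)$ gives $\delta^{1/2}=\eta^{(\kappa+1)/2}\le\eta^{k-1}$. By (10), Case B has
$$\bar{\mathbb P}\le C\delta^{1/2}\eta^{\beta(k-1)}\le C\eta^\kappa.$$

Adding the times that are not clean and the two cases, we get $\phi_k\le C\eta^\kappa=C\delta^{\kappa/(\kappa+1)}$. ∎

## Appendix F: Proof of Theorem 5.1

Algorithm 1 uses only declared sizes, which take $1/h$ values. Apply Theorem 3.1(a) with $T=C\log(1/\delta)$ and with $h=2^{-b}$ a small multiple of $\delta$. This proves the upper bound.

For the lower bound, call a job *close* if, when it first enters service, its end is within $\eta$ of the end of another job on the same server.

Consider a type-$m$ label of probability $p>0$. Given its full past, a job with this label has size density at most $C/p$. It is therefore close with probability at most $C\eta/p$. Such jobs arrive at rate $\lambda_mp$. Summing over types and labels, the expected number of close jobs started by time $H$ is at most $C2^b\eta H$.

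Suppose that $t$ is clean in the sense of Section E.3 and a 2-exchange begins in $[t,t+1]$. Of two jobs that are present before the gap and leave during it, the one that started later is close. It started in $[t-1,t+1]$. Hence
$$\phi_k\le\phi_2\le C\big(\delta/\eta+2^b\eta\big).$$
Taking $\eta=(2^{-b}\delta)^{1/2}$ and applying Lemma E.1 gives $\bar Q\ge c\,(2^b\delta)^{-1/2}$. ∎
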